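# Short-step power affine scaling is polynomial from every interior point on totally unimodular linear programs

Claude

*Autonomous unpublished manuscript*

In this paper, we bound the number of iterations of Saigal's primal power affine scaling method, which scales the variables by their $r$th powers and does no centering. Suppose that the constraint matrix is totally unimodular and an optimal solution exists. We show that a power slightly above $1/2$ and a short constant step, both chosen from the size of the input, give a polynomial iteration bound from every interior starting point. For a general matrix with $n$ columns, the gap is reduced by a factor $\varepsilon$ in $O(\nu^3\log^3(n\nu\Lambda/\varepsilon))$ iterations. Here $\nu$ is the largest 1-norm of a circuit whose smallest non-zero entry has magnitude one, and $\Lambda$ measures how close the starting point is to the boundary. Steps are measured in the maximum norm. The usual min-ratio test is covered, with $\nu^5$ in place of $\nu^3$, after one idle variable is appended. We also give one sequence of powers and step sizes, the same for all problems, whose iteration count is polynomial in $\nu$ and $\log(n\Lambda/\varepsilon)$. In contrast, for each fixed $r>1/2$ there are maximum flow problems and starting points for which every method that stays near the continuous trajectory needs exponentially many steps. All bounds count iterations in exact arithmetic.

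**Keywords:** Linear programming, affine scaling methods, polynomial complexity, total unimodularity, network flows, circuit imbalance, hybrid methods.

## 1. Introduction

Our subject is the linear program

$$\text{minimize } c^Tx \quad\text{subject to } Ax=b,\ x\ge 0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+s=c,\ s\ge0. \tag{2}$$

The matrix $A$ has $m$ rows and $n$ columns. Three assumptions are in force throughout.

ASSUMPTION 1

A feasible point $x^0>0$ is given.

ASSUMPTION 2

Problem (1) has an optimal solution $x^*$, and $x^0$ is not optimal.

ASSUMPTION 3

The rows of $A$ are linearly independent.

The affine scaling method of Dikin [6] solves one weighted least squares problem per iteration and carries only the primal point from one iteration to the next. Its convergence on degenerate problems was established by Tseng and Luo [17] for small steps, and by Tsuchiya and Muramatsu [18] for steps up to $2/3$ of the way to the boundary. Its speed is sensitive to the starting point: Megiddo and Shub [11] showed that its continuous trajectories can pass close to exponentially many vertices. The classical polynomial variants add centering or use primal-dual information. That of Monteiro et al. [12], for example, starts from a primal-dual pair near the central path.

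Saigal [14] replaced Dikin's scaling matrix $X$ by $X^r$, with $r>1/2$, in analogy with the inverse barrier methods of den Hertog et al. [9]. For $r>1$ he proved global convergence and obtained superlinear rates. He closed by proposing hybrid methods which use a power below one in the early iterations. His results are asymptotic, as are the rates of Zorkal'tsev [22] for more general weights.

Iteration bounds are known at the excluded endpoint $r=1/2$. When $c>0$ and the variables are scaled to have unit costs, that method is the discrete directed Physarum dynamics started at a feasible point. Straszak and Vishnoi [15] and Becker et al. [3] proved bounds for it which are logarithmic in the components of the starting point. These bounds are polynomial in the subdeterminants of $A$ and in the magnitudes of the costs, so they are only pseudo-polynomial on networks. A lower bound in [3] shows that such a dependence on the costs is real.

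We show that the dependence on the starting point and the dependence on the costs both become polylogarithmic when $r$ is slightly larger than $1/2$. Put

$$\xi=\min_j x^0_j,\qquad \Lambda\ge \max\{\|x^0\|_\infty,\|x^*\|_\infty\}/\xi. \tag{3}$$

Let $\nu$ be the circuit measure defined in section 3. It is at most $m+1$ for a totally unimodular matrix. Our main result, theorem 10, says that with

$$r=\frac12+\frac1{2\log(4n\Lambda)}$$

and a suitable short constant step, the gap is reduced by the factor $\varepsilon$ in

$$O\big(\nu^3\log(n\Lambda)\log^2(n\nu\Lambda/\varepsilon)\big) \tag{4}$$

iterations. Neither non-degeneracy nor boundedness of the feasible region is assumed. In particular, the method needs polynomially many iterations on network flow problems from every interior point.

Such problems have long been solvable in strongly polynomial time by other means (Tardos [16]). What is new is that a purely primal scaling method, with no centering and no condition on its start, has a polynomial bound on them. We know of no earlier result of this kind. In addition, the dimensions enter (4) only through $\nu$ and logarithms. For transportation problems with a fixed number of sources, for instance, (4) is polylogarithmic in the number of destinations, whereas the general interior point bound of Lee and Sidford [10] contains a factor $\sqrt m$.

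The reason for the choice of $r$ is as follows. With $p=2r-1$, the vector $x^{-p}$ moves in the direction $c$, up to the row space of $A$ and a second-order error. The starting point therefore acts as a perturbation $(x^0)^{-p}$ of the costs. If $\Lambda^p$ is bounded, the components of this perturbation are comparable, and every starting point behaves like a central one. Since $p$ is still positive, a variable that tends to zero also stops restricting the step after polynomially many iterations.

Several ingredients have precedents. Adler and Monteiro [1] described affine scaling trajectories as barrier paths with perturbed costs, and Tseng and Luo [17] averaged the dual estimates. Proximity arguments by conformal circuits are surveyed by Ekbatani et al. [8]. Lemma 3 is an analogue of the near monotonicity of the central path (Vavasis and Ye [20]). Exponents within an inverse logarithm of a critical value appear in mirror descent [13] and in the flow algorithm of Chen et al. [4], whose barrier corresponds to $r$ near $1$.

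Section 2 states the method, and section 3 proves two estimates from circuits. Section 4 gives an iteration bound for every $r>1/2$ and deduces (4). Section 5 treats the min-ratio test and a hybrid that needs no knowledge of the data. Section 6 contains lower bounds, and section 7 concludes.

Our notation is as follows. Powers of vectors and inequalities between vectors are taken componentwise. $X_k$ is the diagonal matrix of $x^k$, $e$ is the vector of ones, and $\log$ is the natural logarithm. We write $a\equiv a'$ when $a-a'$ lies in the row space of $A$. The gap at iteration $k$ is $\Delta_k=c^Tx^k-c^Tx^*$, and $0<\varepsilon<1$.

## 2. The method

**Step 0.** Choose $r>1/2$. Put $p=2r-1$ and $k=0$.

**Step 1.** Dual estimate:
$$y^k=(AX_k^{1+p}A^T)^{-1}AX_k^{1+p}c,\qquad s^k=c-A^Ty^k.$$

**Step 2.** Step length: choose $0<\alpha_k<1$ and put
$$u^k=X_k^ps^k,\qquad \tau_k=\alpha_k/\|u^k\|_\infty .$$

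**Step 3.** New point: put $x^{k+1}=X_k(e-\tau_ku^k)$, increase $k$ by one, and return to step 1.

The direction is that of [14]. There the denominator in step 2 is $\max_j u_j^k$, and we return to that rule in section 5.

Step 1 gives $s^k\equiv c$ and $AX_k^{1+p}s^k=0$, and $s^k\ne0$ by assumption 2. Hence all iterates are feasible and positive, and

$$\Delta_{k+1}=\Delta_k-\tau_k(s^k)^TX_k^{1+p}s^k<\Delta_k .$$

## 3. Two estimates from circuits

A *circuit* is a non-zero solution $g$ of $Ag=0$ with minimal support. Every solution $v$ of $Av=0$ is a sum of at most $n$ circuits whose non-zero components have the signs of the corresponding components of $v$; see [8, lemma 2.1]. For $p\ge0$ define

$$\nu_p=\max\Big\{\sum_{i:\,g_i\ne0}|g_i/g_j|^{1-p}\ :\ g\text{ a circuit},\ g_j\ne0\Big\},\qquad \nu=\nu_0 .$$

For $p\le 1$ the maximum is attained at a smallest $|g_j|$, and therefore $1\le\nu_p\le\nu$.

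Let $\kappa$ be the circuit imbalance, that is, the largest ratio of the magnitudes of two non-zero entries of a circuit. Then $\nu_p\le1+m\kappa^{|1-p|}$. For an integer matrix, $\kappa$ is at most the largest absolute value of a subdeterminant [8, proposition 3.2]. Thus, when $A$ is totally unimodular, every $\nu_p$ equals the largest size of the support of a circuit.

Both of our estimates come from the following lemma.

LEMMA 1

Let $p\ge0$, $\beta\ge0$, $Av=0$ and $\pi\equiv0$. For each $i$ with $v_i\neq0$, put $h_i=\operatorname{sign}(v_i)|v_i|^p\pi_i$. If all these numbers are at least $-\beta$, then all of them are at most $n^p(\nu_p-1)\beta$.

*Proof*

Let $v_j\ne0$. The decomposition of $v$ contains a circuit $g$ with $|g_j|\ge|v_j|/n$. This circuit agrees in sign with $v$, and $|g_i|\le|v_i|$ for all $i$. Since $g^T\pi=0$, summing over the other indices in the support of $g$ gives

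$$|g_j||v_j|^{-p}h_j=-\sum_{i\ne j}|g_i||v_i|^{-p}h_i\le\beta\sum_{i\ne j}|g_i|^{1-p}\le\beta(\nu_p-1)|g_j|^{1-p}.$$

Hence $h_j\le\beta(\nu_p-1)|v_j/g_j|^p\le n^p(\nu_p-1)\beta$. □

The first estimate compares the slack of step 1 with any other dual slack. Its second part is a form of Dikin's bound on dual estimates; see [19].

LEMMA 2

For every $\bar s\equiv c$ and every $k$:

1. $\|u^k\|_\infty\le n^p\nu_p\|X_k^p\bar s\|_\infty$.
2. $\|s^k\|_\infty\le\nu\|\bar s\|_\infty$.

*Proof*

Drop the index $k$. Take $v=Xu$ and $\pi=s-\bar s$, and put $\gamma=\|X^p\bar s\|_\infty$. In the notation of lemma 1,

$$h_i\ge|u_i|^p(|u_i|-\gamma)\ge-\gamma^{1+p}.$$

The lemma gives $|u_j|^p(|u_j|-\gamma)\le n^p(\nu_p-1)\gamma^{1+p}$. If $|u_j|>\gamma$, it follows that $|u_j|-\gamma\le n^p(\nu_p-1)\gamma$. This proves part 1.

For part 2, apply lemma 1 with exponent zero to the same $v$ and $\pi$. Now $h_i\ge|s_i|-\|\bar s\|_\infty$, so $|s_j|-\|\bar s\|_\infty\le(\nu-1)\|\bar s\|_\infty$. □

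The second estimate will limit how far a variable can rise after it has become small.

LEMMA 3

Let $x$ and $\hat x$ be positive feasible points, and let $\omega\ge1$. Suppose that $w\equiv\hat w$ and

$$\tfrac12x^{-p}\le w\le x^{-p},\qquad 0\le\hat w\le\omega\hat x^{-p}.$$

Then $x^{-p}\le2\omega(2n)^p\nu_p\,\hat x^{-p}$.

*Proof*

Take $v=\hat x-x$ and $\pi=w-\hat w$. If $v_i>0$, then $v_i<\hat x_i$ and $h_i\ge-v_i^p\hat w_i\ge-\omega$. If $v_i<0$, then $|v_i|<x_i$ and $h_i\ge-|v_i|^pw_i\ge-1$. So lemma 1 applies with $\beta=\omega$.

The assertion is clear for a component with $\hat x_j\le2x_j$. For any other component we have $v_j\ge\hat x_j/2$, and

$$\tfrac12(\hat x_j/2)^px_j^{-p}\le v_j^pw_j=h_j+v_j^p\hat w_j\le n^p(\nu_p-1)\omega+\omega\le n^p\nu_p\omega. \qquad\square$$

## 4. Iteration bounds

In this section we first control the accumulated discretization error. We then obtain a bound for every power, and finally specialize it to powers near $1/2$.

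### 4.1. THE ACCUMULATED DUAL SEQUENCE

Define

$$z^k=(x^k)^{-p},\qquad T_k=p\sum_{i<k}\tau_i,\qquad w^k=z^0+p\sum_{i<k}\tau_is^i,\qquad\theta=1/\|u^0\|_\infty .$$

Since each $s^i\equiv c$,

$$w^k\equiv z^0+T_kc. \tag{5}$$

Let $\Omega\ge1$, $R\ge\|x^*\|_\infty$, $\Theta$ and $\ell$ be numbers with

$$\Theta\ge(2n\Omega)^p\nu_p,\qquad \ell\ge\log\frac{6n\nu R}{\varepsilon\xi}. \tag{6}$$

We study the first $K$ iterations under the two conditions

$$x^k\le\Omega x^0\quad\text{and}\quad\|x^k\|_\infty\le R\qquad(k\le K), \tag{7}$$

$$\alpha_k\le\frac1{4(1+p)}\quad(k<K),\qquad\sum_{k<K}\alpha_k^2\le\frac1{4p(1+p)\Theta}. \tag{8}$$

For powers near $1/2$, condition (7) will follow from (8).

LEMMA 4

If $|t|\le1/(4(1+p))$, then $0\le(1-t)^{-p}-1-pt\le p(1+p)t^2$.

*Proof*

By Taylor's formula, the middle expression equals $\frac12p(1+p)(1-\hat t)^{-p-2}t^2$ for some $|\hat t|\le|t|$. Also, $(1-\hat t)^{p+2}\ge1-(p+2)|t|\ge1/2$. □

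The next proposition is the central step. An error made while a variable is small could become significant when that variable grows again. Lemma 3 limits this effect.

PROPOSITION 5

Under (7) and (8), $\frac12z^k\le w^k\le z^k$ for all $k\le K$.

*Proof*

We have $z_j^{i+1}=z_j^i(1-\tau_iu_j^i)^{-p}$ and $z_j^iu_j^i=s_j^i$. Lemma 4 therefore gives

$$0\le z^k-w^k\le p(1+p)\sum_{i<k}\alpha_i^2z^i. \tag{9}$$

This proves the upper bound.

We prove the lower bound by induction, starting from $w^0=z^0$. Let $k\ge1$, and suppose that it holds for all smaller indices. First,

$$w^k=w^{k-1}+p\tau_{k-1}s^{k-1}\ge(\tfrac12-p\alpha_{k-1})z^{k-1}\ge0 .$$

For $i<k$, put $\lambda=T_i/T_k\in[0,1)$ and $\hat w=(1-\lambda)z^0+\lambda w^k$. By (5), $\hat w\equiv w^i$. By (7), $z^0\le\Omega^pz^k$, and so $0\le\hat w\le\Omega^pz^k$. Lemma 3, applied with $x=x^i$, $w=w^i$ and $\hat x=x^k$, gives

$$z^i\le2\Theta z^k .$$

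Substituting this in (9) and using (8), we obtain $z^k-w^k\le z^k/2$. □

COROLLARY 6

Under (7) and (8), $\|u^k\|_\infty\le2\Theta/(T_k+\theta)$ for all $k\le K$.

*Proof*

By (5), the vector $\bar s=(w^k-z^0+\theta s^0)/(T_k+\theta)$ satisfies $\bar s\equiv c$. Both $w^k$ and $z^0$ lie between $0$ and $\Omega^pz^k$. Also, $\theta|s_j^0|\le z_j^0\le\Omega^pz_j^k$. Thus $\|X_k^p\bar s\|_\infty\le2\Omega^p/(T_k+\theta)$, and part 1 of lemma 2 applies. □

The corollary will show that $T_k+\theta$ grows geometrically. We next determine how much growth is needed.

PROPOSITION 7

Under (7) and (8), if $T_K+\theta\ge\theta\exp((1+p)\ell)$, then $\Delta_K\le\varepsilon\Delta_0$.

*Proof*

An optimal slack $s^*\ge0$ of (2) has $(s^*)^Tx^0=\Delta_0$, so $\|s^*\|_\infty\le\Delta_0/\xi$. By part 2 of lemma 2, every $s^k$ has maximum norm at most $S=\nu\Delta_0/\xi$. In particular, $\theta\ge1/(R^pS)$.

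The vector $\bar s=(w^K-z^0)/T_K$ is a convex combination of the $s^k$. Together with proposition 5, this gives

$$-\xi^{-p}/T_K\le\bar s_j\le\min\{S,\ z_j^K/T_K\}.$$

Put $\delta=\varepsilon\xi/(2n\nu)\le\xi$. The product $\bar s_jx_j^K$ is at most $S\delta$ if $x_j^K\le\delta$, and at most $R\delta^{-p}/T_K$ otherwise. Also, $-\bar s_jx_j^*\le R\delta^{-p}/T_K$. Therefore

$$\Delta_K=\bar s^T(x^K-x^*)\le nS\delta+2nR\delta^{-p}/T_K .$$

By (6), $\exp(\ell)\ge3R/\delta$. The hypothesis then gives

$$T_K\ge2\theta(R/\delta)^{1+p}\ge2R\delta^{-1-p}/S.$$

Hence $\Delta_K\le2nS\delta=\varepsilon\Delta_0$. □

### 4.2. A BOUND FOR EVERY POWER

THEOREM 8

Let $p>0$, and let (6) and (7) hold.

1. If (8) holds and $\sum_{k<K}\alpha_k\ge3(1+p)\Theta\ell/p$, then $\Delta_K\le\varepsilon\Delta_0$.
2. Both requirements of part 1 are met by a constant step size $\alpha$ when
$$\alpha\le\frac1{16(1+p)^2\Theta^2\ell},\qquad K=\Big\lceil\frac{3(1+p)\Theta\ell}{p\alpha}\Big\rceil. \tag{10}$$

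*Proof*

By corollary 6, and since $\log(1+t)\ge2t/3$ on $[0,1]$,

$$T_{k+1}+\theta\ge(T_k+\theta)\Big(1+\frac{p\alpha_k}{2\Theta}\Big)\ge(T_k+\theta)\exp\Big(\frac{p\alpha_k}{3\Theta}\Big). \tag{11}$$

Part 1 now follows from proposition 7.

For part 2, note that $\Theta\ge1$ and $\ell\ge1$. Hence $\alpha\le1/(4(1+p))$ and $K\le4(1+p)\Theta\ell/(p\alpha)$. The latter gives $K\alpha^2\le1/(4p(1+p)\Theta)$. □

With the largest step allowed by (10), the bound is $64(1+p)^3\Theta^3\ell^2/p$ iterations, and we may take

$$\Theta=(2n\Omega)^p\,(1+m\kappa^{|1-p|}).$$

The power thus trades the quality $\Omega$ of the starting point against the imbalance $\kappa$ of the matrix.

### 4.3. POWERS NEAR ONE HALF

Let $\Lambda$ satisfy (3), and from now until the end of section 5 set

$$0<p\le\frac1{\log(4n\Lambda)},\qquad\Omega=\frac{16n\Lambda}p,\qquad R=\Omega\xi,\qquad\Theta=16\nu,\qquad\ell=\log\frac{96n^2\nu\Lambda}{p\,\varepsilon}. \tag{12}$$

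Then $p<1$ and $\Lambda^p<3$. Condition (6) holds because $\nu_p\le\nu$ and

$$(2n\Omega)^p\le(4n\Lambda)^{2p}(2/p)^p\le7.39\cdot2.09<16 .$$

Here and below, $\nu$ may be replaced by any upper bound for it.

LEMMA 9

With the choices (12), condition (8) implies condition (7).

*Proof*

Since $R=\Omega\xi$, it is enough to show that $\|x^k\|_\infty\le R$ for $k\le K$. This is true for $k=0$. Suppose that it is true up to some $k<K$. Proposition 5, with $k$ in place of $K$, gives $0\le w^k\le z^k$. By (5), $(w^k-z^0)^T(x^k-x^*)=T_k\Delta_k\ge0$. Consequently

$$\sum_ix_i^k(z_i^0-z_i^k)\le(z^0-w^k)^Tx^k\le(z^0-w^k)^Tx^*\le n\Lambda\xi^{1-p}.$$

A term on the left is negative only if $x_i^k<x_i^0$, and it is then at least $-(x_i^k)^{1-p}\ge-\Lambda\xi^{1-p}$. Each term is therefore at most $2n\Lambda\xi^{1-p}$.

If $x_j^k\ge2x_j^0$, the $j$th term is at least

$$x_j^k(1-2^{-p})z_j^0\ge x_j^k\,\frac p2\,(\Lambda\xi)^{-p}\ge \frac{p}{6}\,x_j^k\,\xi^{-p}.$$

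So $x_j^k\le12n\Lambda\xi/p=3R/4$. The same bound is clear if $x_j^k<2x_j^0$. Finally, $x^{k+1}\le\frac54x^k$, which completes the induction. □

We can now prove the main theorem.

THEOREM 10

Let assumptions 1–3 hold, and let $p$ and $\ell$ be as in (12). Run the method with power $r=(1+p)/2$ and a constant step size $\alpha\le2^{-14}/(\nu^2\ell)$. Then

$$\Delta_k\le\varepsilon\Delta_0\qquad\text{for all }k\ge\frac{128\,\nu\ell}{p\alpha}.$$

With the largest permitted $p$ and $\alpha$, this is the bound (4).

*Proof*

Since $1+p\le2$ and $\Theta=16\nu$, the step size satisfies (10). The number $K$ in (10) is at most $128\nu\ell/(p\alpha)$. The calculation for part 2 of theorem 8 gives (8), and lemma 9 then gives (7). Thus $\Delta_K\le\varepsilon\Delta_0$ by theorem 8, and later iterations only decrease the gap. □

COROLLARY 11

Let assumptions 1–3 hold, with $A$ totally unimodular and $b$, $c$ integral. Let $L\ge\log_2(2n)$ be such that $|b_i|\le2^L$, $|c_j|\le2^L$ and $2^{-L}\le x_j^0\le2^L$ for all $i,j$. There are a power and a constant step size, depending only on $m$ and $L$, with which the method reaches a gap below one in $O(m^3L^3)$ iterations. Every vertex whose cost does not exceed that of the final iterate is optimal.

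*Proof*

Take $x^*$ to be a vertex. Total unimodularity gives $\|x^*\|_\infty\le m2^L\le2^{2L}$, and hence $\Delta_0\le2^{4L}$. Choose $\Lambda=2^{4L}/n$, which satisfies (3), and $\varepsilon=n2^{-5L}<2^{-4L}$. Apply theorem 10 with $m+1$ in place of $\nu$. The largest permitted $p$ and $\alpha$ then depend only on $m$ and $L$, and both $1/p$ and $\ell$ are $O(L)$. The last assertion holds because all vertices have integer costs. □

For a minimum cost flow problem, with slack variables for the capacities, the circuits correspond to the undirected cycles of the network. So $\nu$ is at most twice the number of arcs in a longest cycle, and this quantity can replace $m$ in corollary 11. For a transportation problem with $q$ sources, $\nu\le2q$, whatever the number of destinations.

## 5. The min-ratio test and a hybrid method

### 5.1. THE MIN-RATIO TEST

The rule of [14] limits only the decrease of the variables, so a variable may grow by a large factor in one step. One extra variable prevents this. Append to (1) a variable $x_{n+1}\ge0$ with a zero column, cost $\|u^0\|_\infty$ and starting value $1$. This changes neither the optimal value nor the formulas for the first $n$ components of the direction. The method of [14], applied to the enlarged problem, takes

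$$\tau_k=\alpha\big/\max_{1\le j\le n+1}u_j^k. \tag{13}$$

Its special termination cases never arise, since $u^k_{n+1}>0$ and some other component is non-zero. Below, $x^k$, $u^k$ and $\Delta_k$ continue to refer to the first $n$ variables.

THEOREM 12

Let assumptions 1–3 hold, and let $p$ and $\ell$ be as in (12). Use rule (13) on the enlarged problem, with $\alpha\le2^{-26}/(\nu^4\ell)$. Then $\Delta_k\le\varepsilon\Delta_0$ for all $k\ge128\nu\ell/(p\alpha)$. With the largest permitted $p$ and $\alpha$, this is (4) with $\nu^5$ in place of $\nu^3$.

*Proof*

Put $a_k=1/u_{n+1}^k$. Then $a_0=\theta$ and $a_{k+1}=a_k(1-\tau_k/a_k)^{-p}$, where $0<\tau_k/a_k\le\alpha$. By lemma 4, $p\tau_k\le a_{k+1}-a_k\le2p\tau_k$. Hence

$$T_k+\theta\le a_k\le2(T_k+\theta). \tag{14}$$

The first $n$ variables follow steps 1–3 with $\alpha_k=\tau_k\|u^k\|_\infty$. Let $K$ be as in (10), so that $K\le4(1+p)\Theta\ell/(p\alpha)$. Our bound on $\alpha$ gives

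$$4\Theta\alpha\le\frac18,\qquad K(4\Theta\alpha)^2\le\frac1{4p(1+p)\Theta}.$$

We claim that $\alpha_k\le4\Theta\alpha$ for $k<K$. If this holds for all indices below $k$, then (8), and hence (7), holds with $k$ in place of $K$. Corollary 6 and (14) give

$$\alpha_k\le\alpha a_k\|u^k\|_\infty\le4\Theta\alpha,$$

which proves the claim.

Corollary 6 and (14) also bound the denominator of (13) by $2\Theta/(T_k+\theta)$. Thus (11) holds with $\alpha$ in place of $\alpha_k$, and proposition 7 gives $\Delta_K\le\varepsilon\Delta_0$. The gap continues to decrease afterwards. □

### 5.2. ONE SCHEDULE FOR ALL PROBLEMS

Because theorem 10 holds from every interior point, the power can be changed during a run without restarting. This yields a hybrid method with no parameters. For $i=1,2,\ldots$ put $Q_i=2^{4^i}$. Stage $i$ consists of $Q_i^5$ iterations of steps 1–3 with

$$r=\tfrac12(1+Q_i^{-1}),\qquad\alpha_k=Q_i^{-2}.$$

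Each stage starts at the last point of the preceding one.

THEOREM 13

Under assumptions 1–3, the hybrid method reduces the gap by the factor $\varepsilon$ within a number of iterations bounded by a fixed polynomial in $H=\nu+\log(n\Lambda/\varepsilon)$.

*Proof*

Consider the first stage with $Q=Q_i\ge2^{14}H^2$. Then $2^{16}\le Q\le(2^{14}H^2)^4$. The step sizes of the earlier stages sum to at most $2Q_{i-1}^3=2Q^{3/4}$. A step of size $\alpha$ multiplies the ratio in (3), taken at the current point, by at most $(1+\alpha)/(1-\alpha)\le\exp(3\alpha)$. So $\Lambda'=\Lambda\exp(6Q^{3/4})$ satisfies (3) at the start of the stage.

With $\Lambda'$ and $p=1/Q$, the number $\ell$ in (12) satisfies

$$\log(4n\Lambda')\le\ell\le6Q^{3/4}+\log(96Q)+2H\le Q.$$

Hence $p$ is permitted by (12). Also, $Q^{-2}\le2^{-14}/(\nu^2\ell)$ and $128\nu\ell Q^3\le Q^5$. By theorem 10, this stage reduces the gap by the factor $\varepsilon$. It ends after at most $2Q^5=O(H^{40})$ iterations in all. □

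We have made no attempt to reduce the degree.

## 6. Lower bounds

We now examine the choice of the power and the dependence on $\nu$. The results of section 6.1 concern the iteration itself. Those of section 6.2 concern methods that follow its continuous trajectory.

### 6.1. TWO EXAMPLES FOR THE ITERATION

The first example shows that, for steps up to $1/2$, the factor $1/p$ cannot be removed and the endpoint $r=1/2$ is exponential.

PROPOSITION 14

Consider minimizing $x_2+4^Lx_3$ subject to $x_1+x_2=2$ and $x\ge0$, from $x^0=e$. For any $p\ge0$ and any step sizes $\alpha_k\le1/2$, we have $\Delta_k\ge1/2$ whenever $k\le2^L$ and $kp\le L$.

*Proof*

Here $s_3^i=4^L$ and $x_3^i\ge2^{-i}$, so $\tau_i\le2^{-L-1}$ while $ip\le L$. Since $0<s_2^i<1$, the variable $x_2$ decreases from $1$, by at most $\tau_i$ in step $i$. Thus $\Delta_k\ge x_2^k\ge1/2$. □

The second example separates every fixed $r>1/2$ from the power of theorem 10. It is a discrete form of the boundary behavior described in [11].

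THEOREM 15

Fix $p>0$. Consider minimizing $\sum_{j=1}^N\bar x_j$ subject to $x_j+\bar x_j=1$ and $x,\bar x\ge0$, where $N\ge2$. There is an interior point from which steps 1–3, with any step sizes $\alpha_k<1$, need at least $N/3$ iterations to halve the gap. From the same point, the parameters of theorem 10 halve it in $O(\log^3N)$ iterations. The implied constant depends on the fixed $p$.

*Proof*

A direct calculation gives

$$x_j^{k+1}=x_j^k\big(1+\tau_kh(x_j^k)\big),\qquad h(t)=\frac{t^p}{1+(t/(1-t))^{1+p}},\qquad 0<\tau_kh(x_j^k)<1 .$$

Choose $a\in(0,1/4]$ so that $th'(t)/h(t)\ge p/2$ on $(0,a]$. Put

$$\gamma=\tfrac14\min\{p,1\},\qquad\sigma=\tfrac a2(2N)^{-1/\gamma},\qquad x_j^0=\sigma\frac{N+j}{2N}.$$

We claim that no iterate has two components $x_i^k$, $x_j^k$ with $i<j$ in $[a/2,a]$. Suppose otherwise, and let $F$ be the composition of the first $k$ maps $t\mapsto t(1+\tau_lh(t))$. These maps, and $h$ itself, increase on $(0,a]$. The orbit of any $t\in[x_i^0,x_j^0]$ therefore stays between the orbits of the two components, and $v=\tau_lh\le1$ along it.

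In logarithmic coordinates, each map has derivative at least

$$1+\frac p2\cdot\frac v{1+v}\ge1+\gamma v\ge(1+v)^\gamma .$$

By the chain rule,

$$\frac{d\log F(t)}{d\log t}\ge\Big(\frac{F(t)}t\Big)^\gamma\ge\Big(\frac a{2\sigma}\Big)^\gamma=2N.$$

Since $\log(x_j^0/x_i^0)\ge1/(2N)$, we get $\log(x_j^k/x_i^k)\ge1>\log2$. This contradiction proves the claim.

A component at most doubles in one step, so it must visit $[a/2,a]$ before it exceeds $a$. After $K$ iterations, at most $K$ of the $x_j$ exceed $a$, and $\Delta_K\ge\frac34(N-K)$. As $\Delta_0\le N$, halving the gap requires $K\ge N/3$.

The upper bound follows from (4), with $\nu=2$ and $\Lambda=2/\sigma$. □

### 6.2. EXPONENTIALLY LONG TRAJECTORIES

Suppose that the feasible region is bounded, and let $\psi'(t)=-t^{-p}$. For $t\ge0$, the strictly convex function $(z^0+tc)^Tx+\sum_j\psi(x_j)$ has a unique feasible minimizer $x(t)$. It is positive and is characterized by

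$$x(t)^{-p}\equiv z^0+tc. \tag{15}$$

This is (5) without discretization error, and $x(t)$ is the continuous trajectory of the method. As in Allamigeon et al. [2], we count the line segments needed to follow it within a wide neighborhood.

We use the counting network of Disser and Skutella [7], a simplification of that of Zadeh [21], with slightly different arc lengths. The network $G_0$ is one arc from a source $0'$ to a sink $0''$, of capacity $1$ and length $1$. To obtain $G_i$ from $G_{i-1}$, add a new source $i'$, a new sink $i''$ and four arcs of capacity $2^{i-1}$:

- $i'\to(i-1)'$ and $(i-1)''\to i''$, of length $0$;
- $i'\to(i-1)''$ and $(i-1)'\to i''$, of length $2^i$.

Fix $q\ge3$ and put $N=2^q$. Let $P$ be the polytope of flows from $q'$ to $q''$ in $G_q$, with slack variables for the capacities. It has $n=8q+2$ variables, each at most $N$, and its matrix is totally unimodular.

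Let $f(x)$ be the flow value and let $c^Tx=-f(x)$, so that (1) is a maximum flow problem. Let $d$ be the vector of lengths, with zeros on the slacks, and let $x^\circ\in P$ represent the zero flow.

LEMMA 16

1. On $P$, we have $0\le f(x)\le N$ and $f(x)^2\le d^Tx\le2N^2$.
2. Every value of $f$ in $[0,N]$ is attained at some $x\in P$ with $d^Tx\le f(x)^2+1/4$.
3. There is $\hat x\in P$ with $\hat x\ge e/4$, $f(\hat x)=N/2$ and $d^T\hat x\le N^2/2$.

*Proof*

Put $h=2^{i-1}$. A flow in $G_i$ consists of a flow of some value $f'$ in $G_{i-1}$ and amounts $g,g'\in[0,h-f']$ on the two new arcs of positive length. Its value is $f=f'+g+g'$, which lies in $[f',2h-f']$. The new arcs contribute the length

$$2h(f-f')\ge f^2-f'^2,$$

with equality when $f'=\min\{f,2h-f\}$. By induction, $d^Tx\ge f(x)^2$, and equality is attained for every integer value in $[0,N]$. Interpolating between consecutive integers gives part 2. Also, $d^Tx\le1+\sum_{i=1}^q4^i\le2N^2$.

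For part 3, send $1/2$ through $G_0$ and take $g=g'=h/4$ at each level. The total length is $\frac12+\sum_{i=1}^q4^{i-1}\le N^2/2$. □

Put $\rho=1/(nN)$ and $\zeta=1/(16N^2)$. We say that a vector $\pi$ *prices* $x\in P$ if $\pi_j\ge-\rho$ for all $j$, and $\pi_j\le\rho$ whenever $x_j>\zeta$. In that case

$$\pi^T(x-x')\le1\qquad\text{for all }x'\in P\text{ with }x'\ge\zeta e, \tag{16}$$

because each of the $n$ terms is at most $\rho N$.

LEMMA 17

Consider a polygonal path in $P$ from a point with $f\le N/4$ to a point with $f\ge3N/4$. Suppose that each of its points with $N/4\le f\le3N/4$ is priced by some $\pi\equiv d+\lambda c$, where the real number $\lambda$ may depend on the point. Then the path has at least $N/6$ segments.

*Proof*

Let $x$ be such a point, and put $\delta=4\zeta$. Choose $x''$ from part 2 of lemma 16 so that $x'=(1-\delta)x''+\delta\hat x$ has the same flow value $f$ as $x$. Then $x'\ge\zeta e$ and

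$$d^Tx'\le\frac{f^2}{1-\delta}+\frac14+\frac{\delta N^2}2\le f^2+1 .$$

Since $c^Tx=c^Tx'$, inequality (16) and lemma 16 give $f^2\le d^Tx\le f^2+2$.

Now take a segment consisting of such points, with values $f_1$ and $f_2$ at its ends. Evaluating $d^Tx$ at its midpoint gives

$$\frac{f_1^2+f_2^2}2\le\Big(\frac{f_1+f_2}2\Big)^2+2,$$

so $|f_1-f_2|<3$. The path must cover an interval of values of length $N/2$. □

Call a trajectory *long* if at least $N/6$ segments are needed by every polygonal path that starts at $x^0$, ends with gap at most $\Delta_0/4$, and stays in

$$\mathcal N=\{x\text{ feasible}:\ x\le Nx(t)\text{ for some }t\ge0\}.$$

The factor $N$ defining this neighborhood is exponential in $n$. Note that the last point of such a path has $f\ge3N/4$.

THEOREM 18

For every $p>0$ and $q\ge3$, the maximum flow problem on $G_q$ has a rational interior point $x^0$ whose trajectory is long. For fixed $p$, the components of $x^0$ have $O(q)$ bits. For $p\le1$, condition (3) holds with $\Lambda=N^{12/p}$.

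*Proof*

Put $M=2nN(16N^3)^p$, and let $\tilde x$ minimize $Md^Tx+\sum_j\psi(x_j)$ on $P$. Then $\tilde z=\tilde x^{-p}\equiv Md$, and so

$$\sum_j\tilde z_j(\hat x_j-\tilde x_j)\le MN^2/2 .$$

The $j$th term is at least $\tilde z_j/8$ if $\tilde x_j\le1/8$, and at least $-8^pN$ otherwise. Since $n8^pN\le M/2$, it follows that $\tilde z\le8MN^2e$. Equivalently, every $\tilde x_j$ is at least

$$\sigma=(16nN^3)^{-1/p}/(16N^3).$$

Let $D=\lceil(1+p)(2/\sigma)^{1+p}\rceil$. By total unimodularity, the system $Av=Db$, $\lfloor D\tilde x\rfloor\le v\le\lceil D\tilde x\rceil$ has an integer solution. Put $x^0=v/D$. Then $x^0\ge\sigma e/2$, and $\|z^0-\tilde z\|_\infty\le1$ by the mean value theorem. For fixed $p$, $\log D=O(q)$. For $p\le1$, we have $(2N/\sigma)^p\le512nN^7\le N^{12}$.

Let $x\in P$ satisfy $x\le Nx(t)$. By (15),

$$\pi=\frac{x(t)^{-p}+\tilde z-z^0}M\equiv d+\frac tMc .$$

We have $\pi_j\ge-1/M\ge-\rho$. If $x_j>\zeta$, then $x_j(t)>1/(16N^3)$, and $\pi_j\le((16N^3)^p+1)/M\le\rho$. So $\pi$ prices $x$.

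In particular, $x^0$ is priced by a vector $\pi\equiv d$. Taking $x'=(1-4\zeta)x^\circ+4\zeta\hat x$ in (16) gives $f(x^0)^2\le d^Tx^0\le9/8$. Hence $f(x^0)\le N/4$, and lemma 17 applies. □

For $p\le1$, taking $q=\lfloor pL/12\rfloor$ gives problems with $n=O(L)$ and $\Lambda\le2^L$. The number of segments is then superpolynomial in $L$ as soon as $pL/\log L\to\infty$. Thus, for methods that follow the trajectory, the restriction on $p$ in (12) can be relaxed by at most a factor of order $\log L$ on these problems.

Theorem 18 applies to any run of steps 1–3 that keeps $w^k\ge0$, provided that its segments, and not only its iterates, remain in $\mathcal N$. It makes no assertion about runs that leave $\mathcal N$.

Our last result shows that small powers do not give short trajectories for general matrices. The use of redundant constraints to bend a path comes from Deza et al. [5]. Here one constraint suffices, because the method is not invariant under scaling of the variables.

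THEOREM 19

For every $q\ge3$ there are a linear program with $8q+3$ variables and an interior point, all numbers having $O(q)$ bits, such that $\nu=N^{O(1)}$, $\Lambda=N^{O(1)}$, and the trajectory is long for every $p\in[1/N,1/2]$.

*Proof*

Put $H=(1024nN^6)^2$. Add to the maximum flow problem a variable $x_{n+1}\ge0$ of zero cost and the equation

$$x_{n+1}+Hd^Tx=4N^2H.$$

By lemma 16, $x_{n+1}$ is positive throughout $P$. Expanding along the new row bounds each subdeterminant by $1+H\|d\|_1$, so $\nu=N^{O(1)}$. In the rest of the proof, vectors and the relation $\equiv$ refer to the original $n$ variables.

Start at $x^0=(1-\delta)x^\circ+\delta\hat x$, where $\delta=1/(16N)$. Then $x^0\ge e/(64N)$, $d^Tx^0\le N/32$ and $f(x^0)\le N/4$. In particular, we may take $\Lambda=N^{O(1)}$.

The null vectors of the new matrix are $(g,-Hd^Tg)$ with $Ag=0$. Equation (15) for the new problem therefore becomes

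$$x(t)^{-p}-z^0\equiv tc+M(t)d,\qquad M(t)=H\big(x_{n+1}(t)^{-p}-(x_{n+1}^0)^{-p}\big).$$

Let $x\in P$ satisfy $x\le Nx(t)$ and $f(x)\ge N/4$. Then $d^Tx(t)\ge d^Tx/N\ge N/16$, so $x_{n+1}^0-x_{n+1}(t)\ge HN/32$. By the mean value theorem,

$$M(t)\ge Hp\,(4N^2H)^{-1-p}\,\frac{HN}{32}\ge\frac{\sqrt H}{256N^3}=4nN^3 .$$

We have $z_j^0\le4N^2$ for all $j$, and $x_j(t)^{-p}\le4N^2$ whenever $x_j>\zeta$. Hence $(x(t)^{-p}-z^0)/M(t)$ prices $x$, and lemma 17 applies. □

For large $q$, the interval $[1/N,1/2]$ contains the value of $p$ used in (4). So no method that stays in $\mathcal N$ can replace the polynomial dependence on $\nu$ by a polylogarithmic one.

## 7. Concluding remarks

In [14], the power was raised above one to improve the asymptotic rate. We have shown that lowering it to just above $1/2$ gives a global guarantee: with short steps, the number of iterations is polynomial in the circuit measure $\nu$ and in the logarithms of the remaining quantities, from every interior point. This supports the proposal in [14] to use a small power early and a large one late. The accelerated method of that paper may be started from the point produced by corollary 11.

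The constants in our step sizes are small, and we make no claim about practical performance. We have counted iterations in exact real arithmetic and have not analyzed rounding errors.

Three questions remain open. The first is whether theorem 10 has a counterpart for a step size such as $1/2$, independent of the data. The second is whether the extra variable of section 5.1 can be omitted. The third is whether a fixed power, such as Dikin's, can be polynomial on networks from every interior point by leaving its trajectory. Theorem 18 does not exclude this.

## References

[1] I. Adler and R.D.C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Mathematical Programming 50(1991)29–51.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM Journal on Applied Algebra and Geometry 2(2018)140–178.

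[3] R. Becker, V. Bonifaci, A. Karrenbauer, P. Kolev and K. Mehlhorn, Two results on slime mold computations, arXiv:1707.06631 (2017).

[4] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

[5] A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky, The central path visits all the vertices of the Klee–Minty cube, Optimization Methods and Software 21(2006)851–865.

[6] I.I. Dikin, Iterative solution of problems of linear and quadratic programming, Soviet Mathematics Doklady 8(1967)674–675.

[7] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935 (2013).

[8] F. Ekbatani, B. Natura and L.A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616 (2021).

[9] D. den Hertog, C. Roos and T. Terlaky, Inverse barrier methods for linear programming, RAIRO Operations Research 28(1994)135–163.

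[10] Y.T. Lee and A. Sidford, Path finding methods for linear programming, in: *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science* (2014).

[11] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, Mathematics of Operations Research 14(1989)97–146.

[12] R.D.C. Monteiro, I. Adler and M.G.C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, Mathematics of Operations Research 15(1990)191–214.

[13] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[14] R. Saigal, The primal power affine scaling method, Annals of Operations Research 62(1996)375–417.

[15] D. Straszak and N.K. Vishnoi, On a natural dynamics for linear programming, arXiv:1511.07020 (2015).

[16] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Operations Research 34(1986)250–256.

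[17] P. Tseng and Z.Q. Luo, On the convergence of the affine-scaling algorithm, Mathematical Programming 56(1992)301–319.

[18] T. Tsuchiya and M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, SIAM Journal on Optimization 5(1995)525–551.

[19] R.J. Vanderbei and J.C. Lagarias, I.I. Dikin's convergence result for the affine-scaling algorithm, Contemporary Mathematics 114(1990)109–119.

[20] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming 74(1996)79–120.

[21] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, Mathematical Programming 5(1973)255–266.

[22] V.I. Zorkal'tsev, On a class of interior point algorithms, Computational Mathematics and Mathematical Physics 49(2009)2017–2033.
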